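# A Product Form of Borell's Theorem and the Worst Case of the Combined Relaxation of Max-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a $[-1,1]$-valued function of $t$ blocks of Gaussian variables which is odd in each block has noise stability at most $\frac2\pi\arcsin(\rho_1\cdots\rho_t)$, where $\rho_l\in(0,1)$ is the correlation in block $l$. No smaller bound holds in all dimensions. We apply this inequality to the semidefinite relaxation of the max-cut problem, strengthened by the triangle inequalities or by all valid inequalities on a fixed number $k$ of nodes. For all large $n$ there is a nonnegatively weighted graph on $n$ nodes whose integrality ratio is within $(\log n)^{-c}$ of the Goemans–Williamson constant, where $c=c(k)>0$. Accuracy $\varepsilon$ is thus reached with $\exp(\mathrm{poly}(1/\varepsilon))$ nodes, whereas the graphs of Khot and Vishnoi have doubly exponential size. The construction does not use unique games.

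**AMS subject classifications.** 90C27, 90C22, 60E15

**Key words.** max-cut problem, semidefinite relaxations, triangle inequalities, noise stability

## 1 Introduction

We study how well the max-cut problem is approximated by optimizing over the intersection of the elliptope $\mathcal E_n$ and the metric polytope $\mathrm{MET}_n$. More generally, we add to the elliptope all valid inequalities on at most $k$ nodes; the case $k=3$ gives $\mathcal E_n\cap \mathrm{MET}_n$. Let $\alpha_k(n)$ be the least ratio of the maximum cut to the resulting bound, over nonnegatively weighted graphs on $n$ nodes. Goemans and Williamson [GW95] proved that $\alpha_k(n)\ge\alpha_{GW}=0.878\ldots$

Laurent, Poljak and Rendl [LPR97, Conjecture 5.9] conjectured that the worst case for $k=3$ is $K_5$, with ratio $24/25$. They also translated the triangle inequalities into conditions on a spherical configuration, in the hope of a better error analysis. Feige and Schechtman [FS02] refuted the conjecture with a ratio of about $0.891$. Khot and Vishnoi [KV15] then proved that $\alpha_3(n)\to\alpha_{GW}$, and this was extended to larger $k$ in [KS09, RS09]. What remains is to know how much the added inequalities gain on graphs of a given size.

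The graphs of [KV15, KS09, RS09] are obtained by composing a unique game with the long code. For accuracy $\varepsilon$ the game needs a number of labels exponential in $1/\varepsilon$ [CMM06], and the long code exponentiates once more. The short code [BGH+15, KM13] reduces the second cost. To our knowledge, however, no earlier construction reaches accuracy $\varepsilon$ with $\exp(\mathrm{poly}(1/\varepsilon))$ nodes. The recent hardness theorem [OAI26] is likewise stated for fixed $\varepsilon$.

We prove in Section 5 that, for each fixed $k\ge3$, there is $c>0$ such that

$$\alpha_k(n)\le\alpha_{GW}+(\log n)^{-c}\qquad\text{for all large }n.\tag{1.1}$$

Table 1 compares the constructions.

| added inequalities | ratio | number of nodes | source |
|---|---|---|---|
| none | $\alpha_{GW}+\varepsilon$ | $\exp(\mathrm{poly}(1/\varepsilon))$ | [FS02] |
| triangle | $\alpha_{GW}+\varepsilon$ | at least doubly exponential | [KV15] |
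| all on $k$ nodes | $\alpha_{GW}+\varepsilon$ | at least doubly exponential | [KS09, RS09] |
| all on $k$ nodes, $k$ fixed | $\alpha_{GW}+\varepsilon$ | $\exp(\mathrm{poly}(1/\varepsilon))$ | Theorem 5.8 |

Table 1: Nearly worst-case graphs for the relaxations

The main tool is an isoperimetric inequality, proved in Section 3. Let $f$ take values in $[-1,1]$ and be odd in each of $t$ blocks of Gaussian variables. If the $l$-th blocks of $X$ and $Y$ have correlation $\rho_l\in(0,1)$, then

$$\mathbb E\,f(X)f(Y)\le\tfrac2\pi\arcsin(\rho_1\cdots\rho_t).\tag{1.2}$$

For $t=1$ this is the odd case of Borell's theorem [Bor85]. Section 4 transfers (1.2), with a polynomially small error, to functions on the discrete cube which are invariant under a permutation group with large orbits.

The role of (1.2) is as follows. As in [KV15, DKSV06], we take a quotient of the cube by cyclic shifts and represent its points by symmetrized tensors. Tensors of high order $t$ make the local inequalities hold, but they raise the correlation along the edges to the power $t$. We use $t$ independent blocks as the factors, and we fold the graph so that only functions odd in each block matter. By (1.2), cuts then suffer exactly the same loss of correlation as the vectors.

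## 2 Relaxations and noise operators

### 2.1 Convex sets of matrices

The *cut polytope* is $\mathrm{CUT}_n:=\mathrm{Conv}(xx^T\mid x\in\{\pm1\}^n)$. The *elliptope* $\mathcal E_n$ consists of the positive semidefinite matrices of order $n$ with unit diagonal. We set

$$\mathcal E_n^k:=\{X\in\mathcal E_n\mid \text{every principal submatrix of order } m\le k \text{ lies in } \mathrm{CUT}_m\}.$$

As the triangle inequalities describe $\mathrm{CUT}_3$, we have $\mathcal E_n^3=\mathcal E_n\cap\mathrm{MET}_n$.

A *weighted graph* is a symmetric nonnegative matrix $w$ with zero diagonal. Its total weight is $|w|:=\sum_{i,j}w_{ij}$, summed over ordered pairs. We write $\mathrm{mc}(w)$ and $\mathrm{sdp}_k(w)$ for the maxima of $\frac12\sum_{i,j}w_{ij}(1-X_{ij})$ over $\mathrm{CUT}_n$ and $\mathcal E_n^k$, respectively. Thus

$$\alpha_k(n)=\inf_{w\ne0}\frac{\mathrm{mc}(w)}{\mathrm{sdp}_k(w)},\qquad \alpha_{GW}=\min_{0<\rho<1}\frac{\arccos(-\rho)/\pi}{(1+\rho)/2}.$$

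**Lemma 2.1**

*(i) $\mathrm{CUT}_n$ is closed under the entrywise product $\circ$.*

*(ii) If $A$ is symmetric with zero diagonal and $\sum_{i<j}|A_{ij}|\le1$, then $I+A\in\mathrm{CUT}_n$.*

*(iii) If $Y\in \mathrm{CUT}_n$ and $|Y_{ij}|\le1-\beta$ with $0<\beta<1$, then $Y=\beta Y'+(1-\beta)Y''$ with $Y',Y''\in\mathrm{CUT}_n$ and $Y'_{ij}=0$.*

**Proof.** The members of $\mathrm{CUT}_n$ are the matrices $\mathbb E\,xx^T$ for random sign vectors $x$. For (i), multiply independent sign vectors coordinatewise. For (ii), note that $I$ and $I\pm(e_ie_j^T+e_je_i^T)$ lie in $\mathrm{CUT}_n$. In (iii), both events $x_ix_j=\pm1$ have probability at least $\beta/2$. Take for $Y'$ the average of the two conditional expectations of $xx^T$. □

### 2.2 Noise operators

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. On $\mathbb R^d$, with the standard Gaussian measure, we set $U_ru(x):=\mathbb E\,u(rx+\sqrt{1-r^2}\,Z)$, where $Z$ is standard Gaussian.

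Bobkov's inequality [Bob97] states that

$$\mathcal I(\mathbb EF)\le\mathbb E\sqrt{\mathcal I(F)^2+|\nabla F|^2}$$

for smooth $F:\mathbb R^d\to[0,1]$, where $\mathcal I:=\varphi\circ\Phi^{-1}$. If $H$ is odd, then $F=\Phi(H)$ has mean $\frac12$. Hence

$$\mathbb E\Big[e^{-H^2/2}\sqrt{1+|\nabla H|^2}\Big]\ge1\qquad\text{for every smooth odd }H:\mathbb R^d\to\mathbb R.\tag{2.2}$$

The cube $\{\pm1\}^N$ carries the uniform measure. Two uniform points $x,y$ are *$r$-correlated* if the pairs $(x_i,y_i)$ are independent and $\mathbb E\,x_iy_i=r$. We set $T_ru(x):=\mathbb E[u(y)\mid x]$. This operator multiplies $\chi_S:=\prod_{i\in S}x_i$ by $r^{|S|}$. We also set $\partial_iu:=\frac12(u|_{x_i=1}-u|_{x_i=-1})$.

The hypercontractive inequality (see [OD14]) is used in three forms:

$$\|T_ru\|_2\le\|u\|_{1+r^2},\qquad \|T_ru\|_{1+r^{-2}}\le\|u\|_2,\qquad \mathbb E\,u(x)v(y)\le\|u\|_{1+r}\|v\|_{1+r}.\tag{2.3}$$

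A function of $x=(x^1,\dots,x^t)$ is *blockwise odd* if it changes sign whenever one block $x^l$ is negated.

## 3 The Gaussian inequality

We construct a family of integral functionals which increases under noise. The inequality for one block can then be integrated over the other blocks and iterated. Monotonicity along a semigroup is a classical method in Gaussian isoperimetry; see [BL96, MN15].

### 3.1 A family of concave functions

Set $\psi:=2\Phi-1$. For $a\ge0$ define $L_a:[-1,1]\to\mathbb R$ by $L_a(\pm1):=0$ and

$$L_a(\psi(h)):=\int_0^a\frac{e^{-(1+z^2)h^2/2}}{1+z^2}\,dz.$$

Up to a constant factor, the integral is Owen's function [Ow56]. Its derivative in $h$ is $-e^{-h^2/2}\int_0^{ah}e^{-z^2/2}dz$. Therefore

$$L_a'(\psi(h))=-\tfrac\pi2\,\psi(ah).\tag{3.1}$$

So $L_a$ is concave and $2$-Lipschitz. Moreover, $L_0=0$ and $L_1(u)=\frac\pi4(1-u^2)$.

Fix $\rho\in(0,1)$. For $\rho\le\sigma\le1$ set

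$$a(\sigma):=\rho\sqrt{\frac{1-\sigma}{\sigma(\sigma-\rho^2)}},\qquad b(\sigma):=\arctan\frac{\sigma-\rho^2}{\rho\sqrt{1-\rho^2}},\qquad \Lambda_\sigma:=L_{a(\sigma)}+b(\sigma).$$

We have $a(1)=0$, $a(\rho)=1$, $b(1)=\arccos\rho$ and $b(\rho)=\frac12\arccos\rho$. Hence

$$\Lambda_1(u)=\arccos\rho,\qquad \Lambda_\rho(u)=\tfrac\pi4(1-u^2)+\tfrac12\arccos\rho.\tag{3.2}$$

**Proposition 3.3** *Let $\rho\le\sigma_1<\sigma_0\le1$, and let $u:\mathbb R^d\to[-1,1]$ be measurable and odd. Then*

$$\mathbb E\,\Lambda_{\sigma_1}\big(U_{\sqrt{\sigma_1/\sigma_0}}\,u\big)\ge\mathbb E\,\Lambda_{\sigma_0}(u).$$

**Proof.** By continuity we may assume that $\sup|u|<1$. Set $u_\sigma:=U_{\sqrt{\sigma/\sigma_0}}\,u$. The function $\sigma\mapsto\mathbb E\Lambda_\sigma(u_\sigma)$ is continuous on $[\sigma_1,\sigma_0]$. It suffices to show that $D\,\mathbb E\Lambda_\sigma(u_\sigma)\ge0$ in the interior, where $D:=-2\sigma\frac{d}{d\sigma}$.

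Define $m>0$ by

$$m^2:=\frac{\sigma(1-\rho^2)}{(1-\sigma)(\sigma-\rho^2)}.$$

Direct computation gives

$$\frac{Da}{a}=\frac{\sigma}{1-\sigma}+1+\frac{\sigma}{\sigma-\rho^2}=1+m^2,\qquad -Db=\frac{2\sigma\rho\sqrt{1-\rho^2}}{\sigma^2-2\sigma\rho^2+\rho^2}=\frac{2am}{1+a^2}.$$

For $\sigma<\sigma_0$ the function $u_\sigma$ is smooth and odd, with bounded derivatives, and $Du_\sigma=\Delta u_\sigma-x\cdot\nabla u_\sigma$. Write $u_\sigma=\psi(h)$ and $H:=\sqrt{1+a^2}\,h$. Gaussian integration by parts and (3.1) yield

$$\mathbb E[L_a'(u_\sigma)Du_\sigma]=\tfrac\pi2\,\mathbb E[\nabla\psi(ah)\cdot\nabla\psi(h)]=\frac{a}{1+a^2}\,\mathbb E\big[e^{-H^2/2}|\nabla H|^2\big].$$

The derivative of $L_a(u_\sigma)$ with respect to $a$ is $e^{-H^2/2}/(1+a^2)$. Consequently,

$$\begin{aligned}D\,\mathbb EL_a(u_\sigma)&=\frac a{1+a^2}\,\mathbb E\big[e^{-H^2/2}(|\nabla H|^2+1+m^2)\big]\\&\ge\frac{2am}{1+a^2}\,\mathbb E\Big[e^{-H^2/2}\sqrt{1+|\nabla H|^2}\Big]\ \ge\ -Db.\end{aligned}$$

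Here we used the inequality of the arithmetic and geometric means, and then (2.2). □

### 3.2 The product inequality

**Theorem 3.4** *Let $\rho_1,\dots,\rho_t\in(0,1)$. Let $(X^l,Y^l)$, $l=1,\dots,t$, be independent pairs of jointly Gaussian standard vectors in $\mathbb R^{d_l}$ with cross-covariance $\rho_lI$. Every measurable blockwise odd function $f$ with values in $[-1,1]$ satisfies*

$$\mathbb E\,f(X)f(Y)\le\tfrac2\pi\arcsin(\rho_1\cdots\rho_t).$$

*No smaller bound is valid for all $d_1,\dots,d_t$.*

**Proof.** Set $\sigma_0:=1$, $\sigma_l:=\rho_1\cdots\rho_l$ and $\rho:=\sigma_t$. Let $g_0:=f$, and obtain $g_l$ from $g_{l-1}$ by applying $U_{\sqrt{\rho_l}}$ in block $l$. Each $g_l$ is blockwise odd, and $\mathbb E\,g_t^2=\mathbb E\,f(X)f(Y)$.

Apply Proposition 3.3 in block $l$ and integrate over the other blocks. This gives $\mathbb E\Lambda_{\sigma_l}(g_l)\ge\mathbb E\Lambda_{\sigma_{l-1}}(g_{l-1})$. By (3.2), we obtain

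$$\tfrac\pi4(1-\mathbb E\,g_t^2)\ge\tfrac12\arccos\rho,$$

which is the stated bound.

For sharpness, take $f(x)=\mathrm{sign}\langle G,x^1\otimes\cdots\otimes x^t\rangle$, where $G$ is a standard Gaussian tensor. The average over $G$ of $\mathbb E f(X)f(Y)$ is $\frac2\pi\mathbb E\arcsin\prod_l\cos\angle(X^l,Y^l)$. This tends to $\frac2\pi\arcsin\rho$ as all $d_l\to\infty$. □

**Remark 3.5** For Boolean $f$ and $\rho_l=1-\delta$ with $t\delta$ small, the infimum of $\Pr(f(X)\ne f(Y))$ over all dimensions is thus asymptotic to $\sqrt{2t\delta}/\pi$. Growth as $\sqrt t$ is familiar from Raz's counterexample to strong parallel repetition [Raz11]. □

## 4 The inequality on the cube

In this section $c\in(0,1]$ and $C$ denote positive constants which depend only on $r$ and $t$. They may change from line to line.

### 4.1 One block

The Majority is Stablest theorem [MOO10] transfers Borell's theorem to the cube, and a version with polynomial error was proved in [EMR23]. We need such a version for two sets, only one of which has small influences. We follow the induction of De, Mossel and Neeman [DMN13], with a different estimate for a single step.

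Fix $r\in(0,1)$. For standard Gaussians $Z,Z'$ with correlation $r$, let

$$J(a,b):=\Pr\big(Z\le\Phi^{-1}(a),\ Z'\le\Phi^{-1}(b)\big).$$

This function is $1$-Lipschitz in each variable on $[0,1]^2$, and it equals $ab$ on $\{0,1\}^2$.

**Lemma 4.1** *For every $A\subseteq\{\pm1\}^N$ there are numbers $\mu_i\ge0$ with $\sum_i\mu_i\le1$ such that, for every $B\subseteq\{\pm1\}^N$ and $r$-correlated $x,y$,*

$$\Pr(x\in A,\ y\in B)\le J(\Pr A,\Pr B)+C\Big(\sum_i\mu_i\|\partial_i1_B\|_2^2\Big)^c.$$

**Proof.** Write $\alpha=\Phi^{-1}(a)$ and $\beta=\Phi^{-1}(b)$, and let $P$ be the density of $(Z,Z')$ at $(\alpha,\beta)$. Differentiating $J_a=\Phi\big((\beta-r\alpha)/\sqrt{1-r^2}\big)$, and using symmetry, we find

$$J_{aa}=-\frac{rP}{\varphi(\alpha)^2},\qquad J_{ab}=\frac{P}{\varphi(\alpha)\varphi(\beta)},\qquad J_{bb}=-\frac{rP}{\varphi(\beta)^2}.$$

In particular, $J_{aa}d^2+2rJ_{ab}de+J_{bb}e^2\le0$ for all real $d,e$.

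Let $0<\delta\le\frac14$. On $[\delta,1-\delta]^2$ we have $\alpha^2,\beta^2\le2\ln(1/\delta)$. On this square, the second and third derivatives of $J$ are therefore at most $\delta^{-C}$ in absolute value, while $-J_{aa}$ and $-J_{bb}$ are at least $\delta^C$.

Suppose that $a\pm d$ and $b\pm e$ lie in $[\delta,1-\delta]$, and set

$$\Theta:=\mathbb E\,J(a+dx_1,b+ey_1)-J(a,b).$$

Apply Taylor's formula twice, with remainders of third and of second order. For a suitable $R=\delta^{-C}$ we get

$$\Theta\le R(d^2+e^2)^{3/2}\qquad\text{and}\qquad\Theta\le R|de|-(d^2+e^2)/R.$$

If $\Theta>0$, the second bound forces $d^2+e^2\le R^2|de|$. Hence, in all cases,

$$\Theta\le R^4|de|^{3/2}.\tag{4.2}$$

Set

$$d_i:=\mathbb E[\partial_i1_A\mid x_1,\dots,x_{i-1}],\qquad e_i:=\mathbb E[\partial_i1_B\mid y_1,\dots,y_{i-1}].$$

Since $d_ix_i$ and $e_iy_i$ are martingale differences, both $\sum_i\|d_i\|_2^2$ and $\sum_i\|e_i\|_2^2$ are at most $1$. Put $\mu_i:=\|d_i\|_2^2$ and $\eta:=\sum_i\mu_i\|\partial_i1_B\|_2^2$.

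Reveal the coordinates in order, and apply (4.2) to the conditional means of $\delta+(1-2\delta)1_A(x)$ and $\delta+(1-2\delta)1_B(y)$. This yields

$$\Pr(x\in A,y\in B)\le J(\Pr A,\Pr B)+4\delta+R^4\sum_i\mathbb E|d_i(x)e_i(y)|^{3/2}.$$

Let $p:=\min(\frac32,\frac2{1+r})>1$. We have $|d_ie_i|\le1$ and $\|e_i\|_2\le\|\partial_i1_B\|_2$. By the third inequality of (2.3), the last sum is at most

$$\sum_i\mathbb E|d_i(x)|^p|e_i(y)|^p\le\sum_i(\|d_i\|_2\|e_i\|_2)^p\le\eta^{(p-1)/2}.$$

Now take $\delta=\eta^c/4$ with $c$ small. If $\eta=0$, let $\delta\to0$. □

For a function $u$ on the cube, let $u^*:\mathbb R\to\mathbb R$ be a nondecreasing function such that $u^*(Z)$ is distributed as $u$. If $u$ is odd, its distribution is symmetric, and we choose $u^*$ odd.

**Lemma 4.3** *Let $\Lambda$ be concave and $2$-Lipschitz on $[-1,1]$. Let $u:\{\pm1\}^N\to[-1,1]$ and $\tau:=\max_i\|\partial_iT_ru\|_2$. Then*

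$$\mathbb E\Lambda(T_ru)\ge\mathbb E\Lambda(U_ru^*)-C\tau^c.$$

**Proof.** If $\tau=0$, then $u$ is constant and the claim is trivial. Otherwise, extend $-\Lambda/2$ to a convex $1$-Lipschitz function on $\mathbb R$, and average it over intervals of radius $\sqrt\tau$. The result $\Psi$ is convex and differs from $-\Lambda/2$ by at most $\sqrt\tau$. Its derivative is $\tau^{-1/2}$-Lipschitz, with values in $[-1,1]$.

Set $v:=\Psi'(T_ru)$. For every $i$,

$$\int_{-1}^1\|\partial_i1_{\{v>\beta\}}\|_2^2\,d\beta=\tfrac12\mathbb E|\partial_iv|\le\sqrt\tau.$$

Apply Lemma 4.1 to $A=\{u>\alpha\}$ and $B=\{v>\beta\}$. Here $J(\Pr A,\Pr B)=\Pr(u^*(Z)>\alpha,\ v^*(Z')>\beta)$, and the $\mu_i$ do not depend on $\beta$. Integrating over $(\alpha,\beta)\in[-1,1]^2$ and using Jensen's inequality, we obtain

$$\mathbb E[v\,T_ru]\le\mathbb E[v^*U_ru^*]+C\tau^c.$$

Let $\widetilde\Psi$ be the Legendre transform of $\Psi$. Then

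$$\mathbb E\Psi(T_ru)=\mathbb E[v\,T_ru-\widetilde\Psi(v)]\le\mathbb E[v^*U_ru^*-\widetilde\Psi(v^*)]+C\tau^c\le\mathbb E\Psi(U_ru^*)+C\tau^c.\qquad\square$$

### 4.2 Several blocks

Let $\Omega:=(\{\pm1\}^N)^t$. We write $T^l$ for $T_r$ acting in block $l$, and $T:=T^1\cdots T^t$. Similarly, $\partial_{l,i}$ acts on coordinate $i$ of block $l$. A permutation of the $N$ coordinates acts on $\Omega$ in all blocks simultaneously.

**Theorem 4.4** *Let $r\in(0,1)$ and $\rho:=r^{2t}$. Let $\Gamma$ be a group of permutations of the $N$ coordinates whose orbits all have size at least $M$. If $f:\Omega\to[-1,1]$ is blockwise odd and $\Gamma$-invariant, then*

$$\|Tf\|_2^2\le\tfrac2\pi\arcsin\rho+CM^{-c}.$$

**Proof.** The restriction of $f$ to one block may have influential coordinates, whose positions depend on the other blocks. We first remove them.

For $g:\Omega\to[-1,1]$ define

$$I^g_{l,i}(x^{l+1},\dots,x^t):=\mathbb E_{x^1,\dots,x^l}(\partial_{l,i}T^lg)^2.$$

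Fourier expansion in block $l$ shows that $\sum_iI^g_{l,i}\le C_0:=\max_{j\ge1}jr^{2j}$ everywhere. Set $\eta:=M^{-1/2}$ and $\mathcal H:=\{i\mid I^g_{l,i}>\eta\}$. The set $\mathcal H$ depends only on the blocks after $l$, and $|\mathcal H|\le C_0/\eta$. Let $R_lg$ be obtained from $g$ by averaging over the coordinates of block $l$ which lie in $\mathcal H$.

Suppose that $g$ is blockwise odd and $\Gamma$-invariant. Then $\mathcal H$ is unchanged when a block is negated, and it is $\Gamma$-equivariant. So $R_lg$ is again blockwise odd and $\Gamma$-invariant. Also, $\Pr(i\in\mathcal H)$ is constant on orbits, and hence at most $\beta:=C_0/(\eta M)$.

Write $g=\sum_Sg_S\,\chi_S(x^l)$, where the $g_S$ are functions of the other blocks. Then

$$g-R_lg=\sum_S1_{\{S\cap\mathcal H\neq\emptyset\}}\,g_S\,\chi_S(x^l).$$

The event $S\cap\mathcal H\ne\emptyset$ has probability at most $|S|\beta$. Put $\nu:=\frac{1-r^2}{1+r^2}$. The first inequality of (2.3) and Hölder's inequality give

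$$\|T(g-R_lg)\|_2^2\le\sum_Sr^{2|S|}(|S|\beta)^\nu\|g_S\|_2^2\le C_0\beta^\nu.\tag{4.5}$$

For fixed later blocks, $R_l$ deletes the Fourier coefficients which meet $\mathcal H$. Hence $I^{R_lg}_{l,i}\le\eta$ everywhere, for all $i$. For $j<l$, a uniform bound $I^g_{j,i}\le\eta$ is preserved by $R_l$. This follows from Jensen's inequality, because $\mathcal H$ does not depend on the first $l$ blocks.

Thus $g_0:=R_t\cdots R_1f$ is blockwise odd, takes values in $[-1,1]$, and satisfies

$$I^{g_0}_{l,i}\le\eta\ \text{ everywhere, for all } l,i,\qquad \|T(f-g_0)\|_2\le CM^{-c}.\tag{4.6}$$

Now set $g_l:=T^lg_{l-1}$. Consider the following functions of the blocks other than $l$:

$$G_i:=\|\partial_{l,i}T^lg_0\|_{L^2(x^l)},\qquad \tau_l:=\max_i\|\partial_{l,i}g_l\|_{L^2(x^l)}.$$

By Minkowski's inequality, $\tau_l\le\max_iT^1\cdots T^{l-1}G_i$. Put $p:=1+r^{-2}>2$. The second inequality of (2.3), applied in the first $l-1$ blocks, yields

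$$\mathbb E\,\tau_l^p\le\mathbb E\sum_i\big(I^{g_0}_{l,i}\big)^{p/2}\le C_0\,\eta^{p/2-1}.$$

Let $\sigma_l:=r^{2l}$. Fix all blocks except block $l$, and let $u$ be the resulting restriction of $g_{l-1}$; it is odd. Lemma 4.3 and Proposition 3.3 give

$$\mathbb E\Lambda_{\sigma_l}(T_ru)\ge\mathbb E\Lambda_{\sigma_l}(U_ru^*)-C\tau_l^c\ge\mathbb E\Lambda_{\sigma_{l-1}}(u)-C\tau_l^c.$$

Averaging over the fixed blocks, we find

$$\mathbb E\Lambda_{\sigma_l}(g_l)\ge\mathbb E\Lambda_{\sigma_{l-1}}(g_{l-1})-CM^{-c}.$$

Sum over $l$ and use (3.2). This gives $\|Tg_0\|_2^2\le\frac2\pi\arcsin\rho+CM^{-c}$, and (4.6) completes the proof. □

## 5 Combining the elliptope with local inequalities

Fix $k\ge3$ and $\rho\in(0,1)$, and set

$$s:=\binom k2,\qquad\beta:=1-e^{-(1-\rho)/(4s)},\qquad\lambda:=\beta^s,\qquad\theta:=\frac{\lambda}{3s}.$$

For an integer $t$, put

$$r:=\rho^{1/(2t)},\qquad q:=\tfrac12(1-r^2),\qquad\kappa:=tH_2(q),$$

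where $H_2$ is the binary entropy. We have $tq\ge\frac12(1-\rho)$. As $t\to\infty$, we have $q\to0$, and hence $\kappa\to\infty$. We may therefore fix $t$ so that

$$t\ge2s,\quad t>5k\ln\tfrac1\theta,\quad 1.1\cdot0.6^{\,t/2-1}\le\theta,\quad H_2(\tfrac q4)\le\tfrac12H_2(q),\quad\kappa\ge10s.\tag{5.1}$$

From now on, constants depend only on $k$ and $\rho$, and $M$ is a sufficiently large integer. Let $N:=M^4$, and let $\Gamma$ be the group of the $M$ cyclic shifts of $\mathbb Z_N$ by multiples of $M^3$.

### 5.1 The quotient graph

We normalize the inner product on $\mathbb R^N$ so that sign vectors have length $1$. Call $x\in\Omega$ *regular* if $|\langle x^l,\gamma x^l\rangle|\le\frac1{10M}$ for all $l$ and all $\gamma\in\Gamma\setminus\{1\}$.

Consider the group generated by $\Gamma$ and the negations of an even number of blocks. It has order $M2^{t-1}$ and acts freely on the regular points. Let $V$ be the set of its orbits on them.

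For $x,y\in\Omega$ set

$$K_\gamma(x,y):=\prod_l\langle x^l,\gamma y^l\rangle,\qquad K(x,y):=\sum_{\gamma\in\Gamma}K_\gamma(x,y).$$

Then $K$ is the Gram matrix of the vectors $M^{-1/2}\sum_\gamma\gamma x^1\otimes\cdots\otimes\gamma x^t$, which depend only on the orbit of $x$. For regular $x$ we have $|K(x,x)-1|\le1/M$. Normalizing these vectors, we obtain a matrix $X\in\mathcal E_{|V|}$ of rank at most $N^t$ with

$$|X_{ij}-K(x,y)|\le1/M\qquad\text{for } x\in i,\ y\in j.\tag{5.2}$$

Call a pair $(x,y)$ of regular points *typical* if, for all $l$ and all $\gamma\ne1$,

$$|\langle x^l,y^l\rangle-r^2|\le\tfrac1{10M}\qquad\text{and}\qquad|\langle x^l,\gamma y^l\rangle|\le\tfrac1{10M}.$$

Let $x,y\in\Omega$ be $r^2$-correlated. The definitions of regular and typical involve at most $3tM$ inner products. Each has the indicated value ($r^2$ or $0$) as its mean, and has variance at most $2/N$. By Chebyshev's inequality, $(x,y)$ is typical with probability at least $1-600t/M$.

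Let $\bar y$ be obtained from $y$ by negating the first block. For $i,j\in V$ define

$$w_{ij}:=\Pr\big(x\in i,\ \bar y\in j,\ (x,y)\text{ is typical}\big).$$

This matrix is symmetric, since $(\bar y,\bar x)$ is distributed as $(x,y)$ and is typical exactly when $(x,y)$ is.

**Proposition 5.3** *The matrix $w$ is a weighted graph with $1-C/M\le|w|\le1$. Moreover:*

*(i) $|X_{ij}+\rho|\le C/M$ whenever $w_{ij}>0$.*

*(ii) $\mathrm{mc}(w)\le\frac1\pi\arccos(-\rho)+CM^{-c}$.*

*(iii) The row sums of $w$ are at most $1/|V|$, and its entries are at most $2^{-0.95\kappa N}/|V|$.*

**Proof.** The total weight is the probability of being typical. For a typical pair, $K(x,\bar y)=-K(x,y)=-\rho+O(1/M)$. This proves (i), and it shows that the diagonal of $w$ vanishes.

A cut of $V$ lifts to a function $F:\Omega\to\{\pm1\}$ which is constant on orbits; we set $F=1$ at the irregular points. Write $F=f+g$, where $f(x):=\frac12(F(x)-F(\bar x))$. Then $f$ is blockwise odd and $\Gamma$-invariant, and

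$$\mathbb E\,F(x)F(\bar y)=\|Tg\|_2^2-\|Tf\|_2^2\ge-\|Tf\|_2^2.$$

So the cut has weight at most $\frac12+\frac12\|Tf\|_2^2$, and Theorem 4.4 gives (ii).

The members of $V$ have equal size, so $\Pr(x\in i)\le1/|V|$. A typical pair differs in a fraction $q+O(1/M)$ of its coordinates. The conditional probability of such a $y$ given $x$ is thus $2^{-(\kappa+O(1/M))N}$. As an orbit has only $M2^{t-1}$ points, (iii) follows. □

### 5.2 The local inequalities

Set $d_l(x,y):=\frac12(1-|\langle x^l,y^l\rangle|)$. This is the relative Hamming distance up to sign, so it is a pseudometric.

Two distinct nodes of $V$, with representatives $x$ and $y$, are *close* if there are $\gamma\in\Gamma$ and a set $S$ of $s$ blocks such that

$$\sum_{l\notin S}d_l(x,\gamma y)\le tq/4.$$

The alignment of representatives in the next proof follows the approach of [KS09, RS09].

**Proposition 5.4** *Let $W\subseteq V$ consist of at most $k$ nodes, no two of them close. Then the principal submatrix $X[W]$ lies in $\mathrm{CUT}_{|W|}$.*

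**Proof.** We approximate $X[W]$ by a matrix $Y$ in the cut polytope, and then show that $Y$ lies deep enough inside it.

Let $x,y$ be regular, and set $Q_\gamma:=\frac1t\sum_l\langle x^l,\gamma y^l\rangle^2$. For each $l$, the Gram matrix of the vectors $\gamma y^l$ has norm at most $1.1$. Hence $\sum_\gamma Q_\gamma\le1.1$, and at most one $\gamma$ has $Q_\gamma>0.6$. Since $|K_\gamma(x,y)|\le Q_\gamma^{t/2}$, (5.1) gives

$$\sum_{\gamma:\,Q_\gamma\le0.6}|K_\gamma(x,y)|\le\theta.\tag{5.5}$$

Join two nodes of $W$ if $|K_\gamma(x,y)|>\theta$ for their representatives and some $\gamma$. In that case $\sum_ld_l(x,\gamma y)\le\frac12\ln\frac1\theta$. Choose representatives $x_i$ $(i\in W)$ so that this holds with $\gamma=1$ along a spanning tree of each component.

If $i,j$ lie in the same component, then $\sum_ld_l(x_i,x_j)\le\frac k2\ln\frac1\theta$. For this pair,

$$Q_1\ge1-\tfrac{2k}t\ln\tfrac1\theta>0.6.$$

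By (5.5), $|K(x_i,x_j)-K_1(x_i,x_j)|\le\theta$. If $i,j$ lie in different components, then (5.5) gives $|K(x_i,x_j)|\le2\theta$.

Let $Y^l:=(\langle x_i^l,x_j^l\rangle)_{i,j\in W}$. Let $P_{ij}$ be $1$ if $i,j$ lie in the same component, and $0$ otherwise. All these matrices belong to the cut polytope, and so does

$$Y:=P\circ Y^1\circ\cdots\circ Y^t.$$

By (5.2), for large $M$ the entries of $X[W]-Y$ are at most $3\theta=\lambda/s$ in absolute value.

We now distribute the $t$ blocks among the $s'\le s$ pairs of nodes of $W$. The pairs take turns in cyclic order. At its turn, the pair $ij$ takes a remaining block $l$ which maximizes $d_l(x_i,x_j)$.

Let $d_{(1)}\ge\dots\ge d_{(t)}$ be the values $d_l(x_i,x_j)$ of one pair. Its $m$-th choice has value at least $d_{(ms')}$, whenever $ms'\le t$. Since $i$ and $j$ are not close, the total value of its choices is at least

$$\frac1{s'}\sum_{l\ge s'}d_{(l)}\ge\frac{tq}{4s}\ge\frac{1-\rho}{8s}.$$

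So the entrywise product of the matrices $Y^l$ chosen by $ij$ has $(i,j)$ entry at most $e^{-(1-\rho)/(4s)}=1-\beta$ in absolute value.

Decompose each of these $s'$ products by Lemma 2.1 (iii), and expand $Y$. One term of the expansion is the identity matrix, with coefficient $\beta^{s'}\ge\lambda$. Therefore $Y=\lambda I+(1-\lambda)Y'$ with $Y'$ in the cut polytope. Finally,

$$X[W]=\lambda\big(I+\lambda^{-1}(X[W]-Y)\big)+(1-\lambda)Y'$$

lies in the cut polytope, by Lemma 2.1 (ii). □

**Lemma 5.6** *Each node is close to at most $2^{0.7\kappa N}$ nodes. If $w_{ij}>0$, then $i$ and $j$ are not close.*

**Proof.** To specify a point close to $x$, choose $\gamma$, the set $S$, a sign for each block, the contents of the blocks in $S$, and at most $tqN/4$ further coordinates to be flipped. By (5.1), the number of choices is at most

$$M\,4^t\,2^{sN}\,2^{tNH_2(q/4)}\le M4^t2^{0.6\kappa N}\le2^{0.7\kappa N}.$$

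For a typical pair, $d_l(x,\gamma\bar y)\ge q-\frac1{20M}$ for all $l$ and $\gamma$. A sum of $t-s\ge t/2$ such terms exceeds $tq/4$. □

### 5.3 Removing the close pairs

As in [FS02], we pass to a random induced subgraph and delete the offending nodes. Sampling estimates of the following kind are known [FS02, BHHS11]. We include a proof of the form that we need.

**Lemma 5.7** *Let $w$ be a weighted graph on $V$ with row sums at most $1/|V|$ and entries at most $1/(\Delta|V|)$. Let $S$ contain each node independently with probability $p$, and let $w[S]$ be the induced subgraph. For every integer $m\ge1$,*

$$\mathbb E\,\mathrm{mc}(w[S])\le p^2\Big(\mathrm{mc}(w)+\frac1m+\frac{2m}{\sqrt{p\Delta}}\Big).$$

**Proof.** By averaging, $V$ has a partition into $m$ parts with weight at most $1/m$ inside the parts. Deleting this weight lowers the left side by at most $p^2/m$ and does not raise $\mathrm{mc}(w)$. So assume that the parts are stable sets.

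For $\xi\in\mathbb R_+^V$ let

$$F(\xi):=\max_{z\in\{\pm1\}^V}\ -\tfrac12\sum_{i,j}w_{ij}\xi_i\xi_jz_iz_j.$$

If $\xi$ is the incidence vector of $S$, then

$$\mathbb E\,\mathrm{mc}(w[S])-p^2\,\mathrm{mc}(w)=\mathbb EF(\xi)-F(p,\dots,p).$$

Replace the entries of $\xi$ by $p$, one part $A$ at a time. Maximizing first over the signs in $A$ shows that this part contributes $\sum_{i\in A}\xi_i|h_i(z)|$ to the objective, where $h_i(z):=\sum_{j\notin A}w_{ij}\xi_jz_j$.

Let $\epsilon_i$ be independent uniform signs. The contraction principle [LT91, Section 4.2] gives $\mathbb E\max_z\sum_i\epsilon_i|a_i(z)|\le\mathbb E\max_z\sum_i\epsilon_ia_i(z)$ for arbitrary real functions $a_i$. Together with symmetrization, it bounds the expected decrease of $F$ in one step by

$$\begin{aligned}\mathbb E\max_z\sum_{i\in A}(\xi_i-p)|h_i(z)|&\le2\,\mathbb E\max_z\sum_{i\in A}\epsilon_i\xi_ih_i(z)=2\,\mathbb E\sum_{j\notin A}\xi_j\Big|\sum_{i\in A}\epsilon_i\xi_iw_{ij}\Big|\\&\le2p\sum_j\Big(p\sum_iw_{ij}^2\Big)^{1/2}\le\frac{2p^2}{\sqrt{p\Delta}}.\end{aligned}$$

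There are $m$ steps. □

### 5.4 The integrality ratio

**Theorem 5.8** *For every integer $k\ge3$ and every $\rho\in(0,1)$ there are $c,C>0$ with the following property. For all sufficiently large $n$ there exist a weighted graph $w$ on $n$ nodes with $|w|=1$, and a matrix $X\in\mathcal E_n^k$ of rank at most $(\log n)^C$, such that*

$$|X_{ij}+\rho|\le(\log n)^{-c}\ \text{ whenever } w_{ij}>0,\qquad \mathrm{mc}(w)\le\tfrac1\pi\arccos(-\rho)+(\log n)^{-c}.$$

*In particular, for every fixed $k\ge3$ there is $c>0$ such that, for all large $n$,*

$$\alpha_{GW}\le\alpha_k(n)\le\alpha_{GW}+(\log n)^{-c}.$$

**Proof.** Let $M$ be the largest integer with $2^{tM^4}\le n$. Then $M$ has order $(\log n)^{1/4}$, and the graph $w$ of Section 5.1 has at most $n$ nodes.

Sample its nodes independently with probability $p:=2^{-0.9\kappa N}$. Delete every sampled node which is close to another sampled node. Let $w'$ be the graph induced on the remaining nodes.

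By Lemma 5.6, both ends of an edge of $w$ remain with probability at least $p^2(1-2p\,2^{0.7\kappa N})$. Hence

$$\mathbb E|w'|\ge p^2(1-C/M).$$

Apply Lemma 5.7 with $\Delta=2^{0.95\kappa N}$ and $m=M$. By Proposition 5.3,

$$\mathbb E\,\mathrm{mc}(w')\le p^2\big(\tfrac1\pi\arccos(-\rho)+CM^{-c}\big).$$

For a larger constant $C$, some outcome therefore satisfies

$$\mathrm{mc}(w')<\big(\tfrac1\pi\arccos(-\rho)+CM^{-c}\big)|w'|.$$

In this outcome $|w'|>0$, and we scale the total weight to $1$.

By Proposition 5.4, the restriction of $X$ to the remaining nodes satisfies all valid inequalities on at most $k$ nodes. Its rank is at most $N^t$, and its entries on the edges are given by Proposition 5.3 (i). Add isolated nodes to reach order $n$, assigning to each a copy of an existing Gram vector. This preserves the rank and the local inequalities. Decreasing $c$ absorbs the constant factors.

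For the last assertion, take the value of $\rho$ which attains the minimum defining $\alpha_{GW}$. The matrix $X$ shows that $\mathrm{sdp}_k\ge\frac12(1+\rho)-(\log n)^{-c}$ for the graph just constructed, which gives the upper bound. The lower bound is that of [GW95]. □

**Remark 5.9** Theorem 5.8 does not determine the order of $\alpha_3(n)-\alpha_{GW}$. Our exponent $c$ is small and has not been optimized. In the other direction, rounding for graphs of bounded degree [HK23] gives only a lower bound $n^{-O(1)}$. Also, we keep $k$ fixed while the error tends to zero. For a fixed error, the constructions of [KS09, RS09, BGH+15] allow $k$ to grow with $n$. □
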